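# Optimal Private Boosting of Decision Trees, and the Price of Efficiency for Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nock and Henecka showed that the losses which boost decision trees fastest are also the most expensive to make differentially private. We show that the induction of a tree need not pay this price. We use a split score of sensitivity one that retains the boosting rate of Matsushita's loss. If every impure cell admits a split of edge $\gamma$, the resulting $\epsilon$-private top-down algorithm has training error $(\epsilon m)^{-\kappa+o(1)}$ on $m$ examples, where
$$\kappa=\frac{\log\frac{1}{1-\gamma^2}}{\log\frac{4}{1-\gamma^2}}.$$
We prove that no private algorithm has a better exponent, whatever its running time or model class. The best earlier guarantee needed a sample quasi-polynomial in the inverse error. We then show that ensembles do face a dilemma, a computational one. Under the bipartite planted clique conjecture, a polynomial-time $\epsilon$-private booster with ensembles of size $\gamma^{-2-o(1)}$ needs $\epsilon m\ge\gamma^{-3+o(1)}$. This matches smooth boosting. About $\gamma^{-2}$ suffices with exponential time or with approximate privacy.

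## 1 Introduction

Differential privacy (DP, Dwork et al., 2006) has become a routine requirement on learning algorithms, and decision trees (DTs) remain a default model for tabular data. Boosting is the classical explanation for the success of greedy tree induction: splits that are slightly correlated with the class drive the error down geometrically in the depth (Kearns and Mansour, 1999). We determine how much of this guarantee survives privacy.

Nock and Henecka (2020) studied the question for splits drawn by the exponential mechanism, as in Friedman and Schuster (2010), with a Bayes risk as score. They found that the fastest criterion, Matsushita's, has sensitivity of order $\sqrt m$. They answered with a loss that is tuned during induction. Their main theorem says that a node receives a good split once its "tree-efficiency" exceeds roughly $\log m/(\epsilon\sqrt m)$. It assumes a gap between good and bad splits, sufficiently many good splits, and $Td\le\log m$ for $T$ trees of depth $d$.

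Wang, Dick and Balcan (2020) then gave an end-to-end guarantee, which to our knowledge is still the best for private top-down induction. They reach error $\xi$ with $\tilde O(L^3/(\xi^2\gamma^2\epsilon))$ examples, where $L=(1/\xi)^{O(\log(1/\xi)/\gamma^2)}$. A second line of work boosts by reweighting the sample (Dwork et al., 2010; Bun et al., 2020; Asadi et al., 2023). It needs far fewer examples, but it relies on weak learning under all smooth reweightings, and not only at the nodes of a tree. Recent results on random forests (Lebeda et al., 2026) and decision lists (Bun and Fang, 2026) concern other models.

**Our first contribution** separates the score that selects a split from the loss that measures progress. The score has sensitivity one. The threshold $\log m/(\epsilon\sqrt m)$ then becomes $\log m/(\epsilon m)$, and the gap assumption disappears.

**Our second contribution**, the main theorem, bounds the error of the private tree by the noise-free rate, delayed by one level, plus a privacy term linear in the number of leaves. For fixed $\gamma$ and a set $\mathcal G$ of splits, error $\xi$ needs $O(\epsilon^{-1}\xi^{-1/\kappa}\log|\mathcal G|)$ examples, where $1/\kappa\le1+1.39/\gamma^2$.

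**Our third contribution** is an unconditional lower bound with the same exponent, for every $\gamma\in(0,1)$. It holds for all algorithms, even under approximate DP.

**Our fourth contribution** concerns ensembles. Known efficient boosters need $\epsilon m\approx\gamma^{-3}$ under pure DP, against $\gamma^{-2}$ for inefficient ones. Under a published planted clique conjecture, we show that the exponent $3$ is optimal for ensembles of the usual size, and that no efficient learner goes below $8/3$.

Definitions are in §2. Sections §3 to §6 present the four contributions in order, and §7 concludes. All proofs are in the appendix.

## 2 Definitions

▷ **Batch learning.** A sample $\mathcal S$ has $m$ examples $(x_i,y_i)\in\mathcal X\times\{-1,1\}$. The set $\mathcal G$ of splits $g:\mathcal X\to\{0,1\}$ is public and finite, with $|\mathcal G|\ge2$. Examples carry weights $w(x_i,y_i)\in[0,1]$ given by a public function $w$, which may depend on previously released trees. The total weight is $W>0$, and the sample is *unweighted* if $w\equiv1$. We write $\mathrm{err}(h)$ for the fraction of the weight that $h$ misclassifies. Logarithms are natural.

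A *cell* $\lambda$ is a subset of $\mathcal X$ defined by finitely many conditions $g(x)=0$ or $g(x)=1$. Every node of a DT is a cell. Let $w^+(\lambda)$ and $w^-(\lambda)$ be the weights of the two classes in $\lambda$, and put
$$\mu(\lambda)=\min\{w^+(\lambda),w^-(\lambda)\},\qquad \phi(\lambda)=\sqrt{w^+(\lambda)w^-(\lambda)}.$$
Up to a factor 2, these are the unnormalized Bayes risks of the 0/1 loss and of Matsushita's loss. Note that $\mu\le\phi$.

▷ **Weak learning.** Let $\lambda\wedge g$ be the part of $\lambda$ where $g=1$. If $\mu(\lambda)>0$, the *edge* of $g$ at $\lambda$ is
$$\eta(\lambda,g)=\left|\frac{w^+(\lambda\wedge g)}{w^+(\lambda)}-\frac{w^-(\lambda\wedge g)}{w^-(\lambda)}\right|.$$
Otherwise the edge is $0$. It is the absolute correlation of $2g-1$ with the class, once the two classes in $\lambda$ are given equal mass.

**Definition 1.** $\mathcal S$ satisfies the *local* $\gamma$-weak learning assumption (WLA) if every cell with $\mu(\lambda)>0$ has a split of edge at least $\gamma$. It satisfies the *global* $\gamma$-WLA if, for every probability vector $p$ on the examples, some $g\in\mathcal G$ has $|\sum_ip_iy_i(2g(x_i)-1)|\ge\gamma$.

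The global WLA implies the local one. The local edge condition is the one used for trees by Nock and Henecka (2020) and by Blanc et al. (2022). Throughout, $\gamma\in(0,1)$ and
$$\rho=\sqrt{1-\gamma^2},\qquad \kappa=\frac{\log(1/\rho)}{\log(2/\rho)}.$$

▷ **Differential privacy.** Two samples of size $m$ are neighbors if they differ in one example. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(\mathcal S)\in E]\le e^\epsilon\Pr[\mathcal A(\mathcal S')\in E]+\delta$ for all neighbors and all events $E$. It is $\epsilon$-DP, or *pure*, if $\delta=0$. Privacy is required on all samples, whether or not they satisfy a WLA. For samples that differ in $r$ examples, iterating the definition gives
$$\Pr[\mathcal A(\mathcal S)\in E]\le e^{r\epsilon}\big(\Pr[\mathcal A(\mathcal S')\in E]+r\delta\big).\tag{1}$$

## 3 A Split Score without the Dilemma

We score a split by its edge, scaled by the weight of the minority class:
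$$s(\lambda,g)=\mu(\lambda)\,\eta(\lambda,g).$$
The edge alone is the Kolmogorov–Smirnov criterion of Friedman (1977). The score $s$ is within a factor 2 of the absolute unnormalized covariance between $g$ and the class indicator. Blanc et al. (2022) used the stability of that covariance to prove noise tolerance.

**Lemma 1.** *Adding or removing one example changes $s(\lambda,g)$ by at most $1$.*

**Lemma 2.** *If $g$ splits $\lambda$ into $\lambda_0$ and $\lambda_1$, then $\phi(\lambda_0)+\phi(\lambda_1)\le\sqrt{1-\eta(\lambda,g)^2}\;\phi(\lambda)$.*

Lemma 2 is the classical inequality between the Bhattacharyya coefficient and total variation. The use of $\phi$ as a potential is due to Kearns and Mansour (1999); see also Takimoto and Maruoka (2003) and the level-by-level analysis of Bressan et al. (2024). Together, the two lemmata let an algorithm decrease Matsushita's risk at full speed without ever evaluating it. The sensitivity bounds of Nock and Henecka remain valid, but they constrain only algorithms that score by the risk itself.

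**Algorithm EdgeTree.** The parameters are a depth $d\ge1$ and budgets $\epsilon_0,\dots,\epsilon_d>0$.

1. For $j=0,\dots,d-1$, split every node $\lambda$ of depth $j$, drawing $g\in\mathcal G$ with probability proportional to $\exp(\epsilon_j\,s(\lambda,g))$.
2. Label every leaf $\lambda$, drawing $\pm1$ with probability proportional to $\exp(\epsilon_d\,w^\pm(\lambda))$.

Each draw is an exponential mechanism (McSherry and Talwar, 2007). The algorithm takes $O((md+2^d)|\mathcal G|)$ operations.

**Theorem 1.** *EdgeTree is $(4\sum_j\epsilon_j)$-DP. Moreover, let $\tau,\beta\in(0,1)$. With probability at least $1-\beta$, every internal node $\lambda$ that admits a split of edge at least $\gamma$ and satisfies*
$$\mu(\lambda)\ge\frac{\log(2^{d+1}|\mathcal G|/\beta)}{\tau\gamma\,\epsilon_{\mathrm{depth}(\lambda)}}\tag{2}$$
*receives a split of edge at least $(1-\tau)\gamma$.*

For an ensemble of any number $T$ of trees, take $\epsilon_j=\epsilon/(4T(d+1))$ and compose. Consider the regime of Nock and Henecka, where $Td\le\log m$, $W=\Theta(m)$ and $\gamma$ is constant, and fix $\tau$. We check in §B that $\mu(\lambda)/W=\Omega(J)$ at the nodes covered by their analysis, where $J$ is their tree-efficiency. So (2) holds as soon as
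$$J=\Omega\!\left(\frac{\log m}{\epsilon\,m}\log\frac{2^d|\mathcal G|}{\beta}\right),$$
whereas they need $\epsilon\sqrt m$ in the denominator. The slack $\tau$ replaces their gap assumption, and the term $\log|\mathcal G|$ replaces their condition on the number of good splits.

## 4 Privacy and boosting: the rate of a private tree

Deep levels have many nodes and few examples per node. We therefore let the budget *increase* with depth, as Cormode et al. (2012) did for private range counting.

**Theorem 2 (main).** *Run EdgeTree with $\epsilon_j=\frac{\epsilon}{20}\left(\frac45\right)^{d-j}$. The algorithm is $\epsilon$-DP. If $\mathcal S$ satisfies the local $\gamma$-WLA, the output $h$ satisfies*
$$\mathbb E\,\mathrm{err}(h)\le\frac12\,(1-\gamma^2)^{(d-1)/2}+\frac{600\cdot2^d\log|\mathcal G|}{\gamma(1-\gamma^2)\,\epsilon W}.\tag{3}$$
*With probability at least $1-\beta$, $\mathrm{err}(h)$ obeys the same bound with $\log(2^{d+1}|\mathcal G|/\beta)$ in place of $\log|\mathcal G|$.*

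Without noise, Lemma 2 gives error at most $\frac12(1-\gamma^2)^{d/2}$. The first term of (3) thus loses a single level. The algorithm does not need to know $\gamma$, except to tune $d$.

**Corollary 1.** *Let $\mathcal S$ be unweighted and satisfy the local $\gamma$-WLA. Let $\xi\in(0,1/2)$, and let $d$ be the least integer with $\rho^{d-3}\le2\xi$. Then $\mathbb E\,\mathrm{err}(h)\le\xi$ provided that*
$$m\ge\frac{19200\,\log|\mathcal G|}{\gamma^3\rho^2\,\epsilon}\left(\frac1{2\xi}\right)^{1/\kappa}.$$

The exponent $O(\log(1/\xi)/\gamma^2)$ of Wang et al. (2020) is replaced by $1/\kappa\le1+2\log 2/\gamma^2$.

**Remark.** We compare with the main theorem of Wang et al., which uses entropy. Their Lemma 20 also states a sensitivity of $10/m$ for the normalized gain of the square-root criterion, but this fails for large $m$. A split that isolates the only positive example has gain $2\sqrt{m-1}/m$, and the gain is $0$ once that label is flipped. This is essentially the tightness example of Nock and Henecka.

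## 5 The exponent is optimal

**Theorem 3.** *Let $\epsilon\in(0,1]$, $\delta\le\epsilon/6$ and $\epsilon m\ge8/(\gamma\rho^2)$. There is an integer $n\le\log_2(\epsilon m)$ such that the following holds for $\mathcal X=\{-1,1\}^n$, with $\mathcal G$ the $n$ coordinate tests. For every $(\epsilon,\delta)$-DP algorithm returning a classifier $h$ of any form, some unweighted sample of size $m$ satisfies the local $\gamma$-WLA and yields*
$$\mathbb E\,\mathrm{err}(h)\ge\frac{\gamma}{250\sqrt{\log_2(\epsilon m)}}\;(\epsilon m)^{-\kappa}.$$

A non-private tree of depth $n$ has zero error on these samples, so the bound is entirely due to privacy. The labels come from a random slice function, a standard source of hard monotone targets (Blum et al., 1998). Blanc et al. (2022) also use monotonicity to verify a local WLA, under the uniform distribution. Our construction tilts the multiplicities of the points, so that the edge stays at least $\gamma$ in every dimension and in every impure cell.

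Fix $\gamma$, and allow any number of splits between $\log_2(\epsilon m)$ and $\exp((\epsilon m)^{o(1)})$. By Corollary 1 and Theorem 3, for $\epsilon\le1$ and $\epsilon m\to\infty$, the minimax expected error under the local $\gamma$-WLA is
$$(\epsilon m)^{-\kappa+o(1)},$$
and EdgeTree attains it. In particular, no ensemble method improves this exponent under the local WLA.

## 6 The Privacy vs Boosting Dilemma for Ensembles

We now assume the global WLA and aim at error $1/4$. A vote of $O(\gamma^{-2})$ stumps achieves this error. Up to logarithmic factors, the known private ways to find such a vote cost the following.

| Method | Privacy | Time | $\epsilon m$ |
|---|---|---|---|
| Exponential mechanism over all votes (Kasiviswanathan et al., 2011) | pure | exponential | $\gamma^{-2}$ |
| Smooth boosting, advanced composition (Bun et al., 2020; Asadi et al., 2023) | approximate | polynomial | $\gamma^{-2}$ |
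| Smooth boosting, basic composition (Asadi et al., 2023) | pure | polynomial | $\gamma^{-3}$ |

We show that the last exponent cannot be lowered. We use the following form, with polynomial slack, of the bipartite planted clique conjecture of Brennan and Bresler (2020, Conjecture 2.3 of the arXiv version).

**Conjecture (BPC).** *Fix $\zeta>0$. Let $n,D\to\infty$ be polynomially related, and let $q=O(n^{1/2-\zeta})$ and $k'=O(D^{1/2-\zeta})$. Under $H_0$, an $n\times D$ matrix has independent uniform $\pm1$ entries. Under $H_1$, a uniformly random $q\times k'$ submatrix of it is then set to $+1$. No randomized polynomial-time test distinguishes $H_0$ from $H_1$ with both error probabilities tending to $0$.*

An *efficient learner* runs in polynomial time and returns a bit string, which describes a classifier under a fixed polynomial-time evaluation rule.

**Theorem 4.** *Assume BPC. Fix $2\le a\le c$ with $a+2c<8$. Let $\mathcal X=\{-1,1\}^D$ with $D=\lceil\gamma^{-9}\rceil$, and let $\mathcal G$ be the coordinate tests. Let $\epsilon=\epsilon(\gamma)\le1/100$ with $1/\epsilon$ polynomially bounded in $1/\gamma$, and let $m=\lceil\gamma^{-c}/\epsilon\rceil$. No efficient $\epsilon$-DP learner has both of the following properties for all small $\gamma$.*

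1. *On every unweighted sample of size $m$ satisfying the global $\gamma$-WLA, it returns $h$ with $\mathrm{err}(h)\le1/4$, with probability at least $2/3$.*
2. *Its output has at most $\gamma^{-a}$ bits.*

*If $a=c$, property 1 alone is impossible.*

An ensemble with $\gamma^{-2-o(1)}$ nodes, and coefficients of polylogarithmic bit length, satisfies property 2 for every $a>2$. Every exponent $c<3$ is then excluded, so smooth boosting has the optimal exponent. Taking $a=c$ excludes every $c<8/3$ for all efficient learners. Pure DP, polynomial time and a sample of size about $\gamma^{-2}/\epsilon$ are therefore incompatible, although any two of them can be obtained together.

The closest result is that of Georgiev and Hopkins (2022), who derive computational lower bounds for private sparse mean estimation from robustness; see also Chen et al. (2026). The bound of Georgiev and Hopkins requires a failure probability of at most $2^{-\epsilon\sqrt m}$, whereas Theorem 4 allows a constant one.

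The difference comes from a symmetry. We plant a visible set of useful features, and we turn the clique into a much larger hidden set. The two sets are exchangeable once a few examples are removed. If the clique is present, pure DP prevents the learner from favoring the visible set. If it is absent, accuracy forces the learner to favor it.

## 7 Conclusion

For a single tree, a score of sensitivity one removes the conflict between sensitivity and boosting rate. It gives the optimal exponent $\kappa$ under the local WLA. For ensembles under the global WLA, a conflict remains between pure privacy and efficiency, conditionally on BPC.

Our bounds concern training error, and we have not evaluated EdgeTree experimentally. For fixed $\gamma$, Corollary 1 and Theorem 3 still differ by logarithmic factors. For efficient learners with unrestricted output size, the exponent of $1/\gamma$ is only located between $8/3$ and $3$.

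# Appendix on Proofs

**Table of contents.** §A: Lemmata 1 and 2. §B: Theorem 1. §C: Theorem 2 and Corollary 1. §D: Theorem 3. §E: Theorem 4.

## A Proof of Lemmata 1 and 2

Write $P=w^+(\lambda)$ and $N=w^-(\lambda)$. When they are defined, let $a=w^+(\lambda\wedge g)/P$ and $b=w^-(\lambda\wedge g)/N$.

▷ **Lemma 1.** An example outside $\lambda$ has no effect. By symmetry, it suffices to add a positive example $x\in\lambda$ of weight $u\in[0,1]$. If $N=0$, the score stays $0$. Otherwise the new score is $|\sigma(u)|$, where
$$\sigma(u)=\min\{P+u,N\}\,(a(u)-b),\qquad a(u)=\frac{w^+(\lambda\wedge g)+u\,g(x)}{P+u},$$
and $\sigma(0)=0$ if $P=0$. The function $\sigma$ is continuous on $[0,1]$, and for $u>0$,
$$\sigma'(u)=\begin{cases}g(x)-b&\text{if }P+u<N,\\[2pt] \dfrac{N}{P+u}\,\big(g(x)-a(u)\big)&\text{if }P+u>N.\end{cases}$$
Both expressions lie in $[-1,1]$, so $|\sigma(u)-\sigma(0)|\le1$. ∎

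▷ **Lemma 2.** If $PN=0$, both sides vanish. Otherwise write $a=\sin^2\theta$ and $b=\sin^2\theta'$, with $\theta,\theta'\in[0,\pi/2]$. Then
$$\frac{\phi(\lambda_0)+\phi(\lambda_1)}{\phi(\lambda)}=\sqrt{ab}+\sqrt{(1-a)(1-b)}=\cos(\theta-\theta').$$
The claim follows from $\eta=|a-b|=|\sin(\theta-\theta')\sin(\theta+\theta')|\le|\sin(\theta-\theta')|$. ∎

## B Proof of Theorem 1

▷ **Privacy.** Fix a labeled output tree, which fixes the cell of every node. Its probability is a product with one factor per node. An added or removed example lies in exactly one cell at each depth, and the factors of the other cells do not change.

In the affected cell of depth $j$, every score moves by at most $1$. This follows from Lemma 1 if $j<d$, and from $w\le1$ if $j=d$. The numerator and the normalizer of that factor therefore each change by a ratio of at most $e^{\epsilon_j}$. The whole product changes by a ratio of at most $\exp(2\sum_j\epsilon_j)$. A replacement is a removal followed by an addition, which gives the claim.

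▷ **Utility.** Suppose we draw among at most $|\mathcal G|$ options with probability $e^{\theta f}/Z$, where $\theta>0$. We use two standard facts:
$$\mathbb Ef\ge\max f-\frac{\log|\mathcal G|}{\theta},\qquad \Pr\Big[f<\max f-\frac\Lambda\theta\Big]\le|\mathcal G|\,e^{-\Lambda}.\tag{4}$$
For the first, the entropy of the draw equals $\log Z-\theta\,\mathbb Ef$ and is at most $\log|\mathcal G|$, while $\log Z\ge\theta\max f$. For the second, each offending option has probability at most $e^{-\Lambda}$.

Take $\Lambda=\log(2^{d+1}|\mathcal G|/\beta)$ and apply the second fact at each node, conditionally on earlier draws. There are fewer than $2^{d+1}$ nodes. With probability at least $1-\beta$,
$$\text{every draw at depth }j\le d\text{ has a score within }\Lambda/\epsilon_j\text{ of the best.}\tag{5}$$
On this event, a node of depth $j$ as in the statement receives a split with $\eta\ge\gamma-\Lambda/(\epsilon_j\mu(\lambda))\ge(1-\tau)\gamma$. ∎

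▷ **Comparison with tree-efficiency.** Let $\lambda$ be a leaf of normalized weight $\tilde w$ in a tree whose majority labeling has error $e_0>0$, and put $\tilde\mu=\mu(\lambda)/W$. Nock and Henecka define $J=8\tilde we_0^2/2^{\mathrm{depth}(\lambda)}$. They use the normalized risk
$$L_\alpha=\frac2W\sum_{\text{leaves}}\big(\alpha\phi+(1-\alpha)\mu\big)\ge2e_0,$$
where $\alpha$ is $e_0$ divided by the error of the root, so that $\alpha\ge2e_0$.

Their analysis requires a split at $\lambda$ that lowers $L_\alpha$ by at least $\gamma^2\alpha\tilde wL_\alpha/16$. A split cannot remove more than the term of $\lambda$, so
$$2\alpha\sqrt{\tilde w\tilde\mu}+2\tilde\mu\ge\gamma^2\alpha\tilde we_0/8.$$
One of the two summands is at least half of the right side. Hence $\tilde\mu\ge\gamma^4\tilde we_0^2/1024$ or $\tilde\mu\ge\gamma^2\tilde we_0^2/16$. In both cases $\tilde\mu\ge\gamma^4J/8192$, as used in §3.

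## C Proof of Theorem 2 and Corollary 1

We have $\sum_j\epsilon_j\le\epsilon/4$, so privacy follows from Theorem 1. Put $\Lambda=\log|\mathcal G|$ and, for $0\le j<d$,
$$t_j=\frac18\Big(\frac45\Big)^{d-j},\qquad M_j=\frac{\Lambda}{\gamma\rho^2t_j\epsilon_j}=\frac{160\,\Lambda}{\gamma\rho^2\epsilon}\Big(\frac{25}{16}\Big)^{d-j}.$$
Note that $\sum_{j<d}t_j\le1/2$. Call a node of depth $j<d$ *heavy* if $\mu(\lambda)\ge M_j$, and *light* otherwise. Call a node *live* if all its strict ancestors are heavy. The algorithm never tests these properties.

▷ **Live nodes contract.** Let $\Phi_j$ be the sum of $\phi$ over the live nodes of depth $j$. Then $\Phi_0\le W/2$.

Condition on the tree down to depth $j<d$, and let $\lambda$ be a heavy node of that depth. Since $\mu(\lambda)>0$, the WLA provides a split of score at least $\gamma\mu(\lambda)$. By (4), the edge of the selected split satisfies
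$$\mathbb E\eta\ge\gamma-\frac{\Lambda}{\epsilon_jM_j}=\gamma(1-\rho^2t_j).\tag{6}$$
The map $z\mapsto\sqrt{1-z^2}$ is concave and decreasing on $[0,1]$. Therefore
$$\mathbb E\sqrt{1-\eta^2}\le\sqrt{1-\gamma^2(1-2\rho^2t_j)}=\rho\sqrt{1+2\gamma^2t_j}\le\rho\,e^{\gamma^2t_j}\le\rho^{1-2t_j},$$
where the last step uses $\gamma^2\le2\log(1/\rho)$.

The live nodes of depth $j+1$ are exactly the children of the live heavy nodes of depth $j$. Lemma 2 thus gives $\mathbb E\Phi_{j+1}\le\rho^{1-2t_j}\,\mathbb E\Phi_j$, and so
$$\mathbb E\Phi_d\le\rho^{d-1}W/2.\tag{7}$$

▷ **Light nodes cost little.** A leaf that is not live descends from a unique node $\lambda$ that is both live and light. A sum of minima is at most the minimum of the sums. So the values of $\mu$ over the leaves below $\lambda$ add up to at most $\mu(\lambda)$, whatever splits were drawn there. There are at most $2^j$ such nodes at depth $j$. Using $\mu\le\phi$ at the live leaves and $\sum_{i\ge1}(25/32)^i=25/7$, we obtain
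$$\sum_{\text{leaves}}\mu\le\Phi_d+\sum_{j<d}2^jM_j\le\Phi_d+\frac{572\cdot2^d\Lambda}{\gamma\rho^2\epsilon}.\tag{8}$$

▷ **Labels.** The weight misclassified at a leaf $\lambda$ is $\mu(\lambda)$, plus the amount by which the score of its label falls short of the best. By (4), these shortfalls have expected total at most $2^d\Lambda/\epsilon_d=20\cdot2^d\Lambda/\epsilon$. Adding this to (8), using (7) and dividing by $W$ proves (3).

▷ **High probability.** Repeat the argument with $\Lambda=\log(2^{d+1}|\mathcal G|/\beta)$. On the event (5), inequality (6) and the bound on the labels hold without expectations, and hence so does (7). Inequality (8) is deterministic. ∎

▷ **Corollary 1.** By the choice of $d$, the first term of (3) is at most $\rho^2\xi$. Minimality of $d$ gives $\rho^{d-4}>2\xi$. Since $1/\kappa-1=\log2/\log(1/\rho)$, this means $2^d<16(2\xi)^{1-1/\kappa}$. With $W=m$, the assumption on $m$ then makes the second term at most $\gamma^2\xi$. Finally, $\rho^2+\gamma^2=1$. ∎

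## D Proof of Theorem 3

▷ **The samples.** Put
$$V=\gamma\epsilon m/2,\qquad r=\lfloor1/\epsilon\rfloor,\qquad \theta=\frac{1+\gamma}{1-\gamma}.$$
Let $n$ be the largest even integer with $(2/\rho)^n\le V$. Our assumptions give $2\le n\le\log_2(\epsilon m)$. For $x\in\{-1,1\}^n$, the level $\ell(x)=\frac12\sum_jx_j$ is an integer. Define $c_0=r$ and $c_{k+1}=\lceil\theta c_k\rceil$.

The sample contains $c_{|\ell(x)|}$ copies of each point $x$. If $\ell(x)\ne0$, their label is the sign of $\ell(x)$. If $\ell(x)=0$, their common label $v_x$ is a free parameter.

We have $c_{k+1}+\frac1{\theta-1}\le\theta\big(c_k+\frac1{\theta-1}\big)$ and $r+\frac1{\theta-1}\le\frac1{\gamma\epsilon}$. Hence $c_k\le\theta^k/(\gamma\epsilon)$. The number of examples so far is at most
$$\frac1{\gamma\epsilon}\sum_x\big(\theta^{\ell(x)}+\theta^{-\ell(x)}\big)=\frac2{\gamma\epsilon}\big(\theta^{1/2}+\theta^{-1/2}\big)^n=\frac2{\gamma\epsilon}\Big(\frac2\rho\Big)^n\le m.$$
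Add positive copies of $(1,\dots,1)$ until the size is exactly $m$, and call the result $\mathcal S_v$.

▷ **Every $\mathcal S_v$ satisfies the local WLA.** A nonempty cell is a subcube. If it contains both classes, it has a free coordinate $j$, because each point carries a single label. Pair each point $x$ of the cell having $x_j=-1$ with the point $x'$ obtained by flipping that coordinate. Then $\ell(x')=\ell(x)+1$.

If $x$ is positive, then $\ell(x)\ge0$ and $x\neq(1,\dots,1)$. So $x'$ is positive and has at least $\theta$ times as many copies as $x$. At least a fraction $\theta/(1+\theta)=(1+\gamma)/2$ of the positive examples in the cell therefore have $j$-th coordinate $1$.

If $x'$ is negative, then $\ell(x')\le0$. So $x$ is negative and has at least $\theta$ times as many copies as $x'$. At most a fraction $(1-\gamma)/2$ of the negative examples in the cell therefore have $j$-th coordinate $1$. The edge of coordinate $j$ is thus at least $\gamma$.

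▷ **The middle level cannot be learned.** Draw $v$ uniformly. Fix a point $x$ of level $0$, and condition on the other entries of $v$. The two remaining samples differ in $r$ examples. Let $p_+$ and $p_-$ be the probabilities that $h$ misclassifies $x$ when $v_x=1$ and when $v_x=-1$.

Since $r\epsilon\le1$ and $r\delta\le1/6$, inequality (1) gives $1-p_+\le e\,p_-+1/2$. Hence $(p_++p_-)/2\ge1/(4e)>1/11$. Using $r\ge1/(2\epsilon)$ and $\binom n{n/2}\ge2^n/\sqrt{2n}$, we get
$$\mathbb E\,\mathrm{err}(h)\ge\frac{r}{11m}\binom n{n/2}\ge\frac{2^n}{22\,\epsilon m\sqrt{2n}}.$$
Because $(2/\rho)^{1-\kappa}=2$, maximality of $n$ gives $2^{n+2}>V^{1-\kappa}$. The right side is therefore at least $\gamma V^{-\kappa}/(176\sqrt{2n})$. Now use $V\le\epsilon m$, $n\le\log_2(\epsilon m)$ and $176\sqrt2<250$. Some choice of $v$ attains at least the average. ∎

## E Proof of Theorem 4

The proof has three parts: a bound for a fixed classifier, a reduction, and the analysis of the reduction under each hypothesis.

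For $K\subseteq\{1,\dots,D\}$ and $b\in(0,1/2]$, let $\Pi_K$ be the law of $(x,y)$ with density
$$L_K(x,y)=\prod_{j\in K}(1+b\,yx_j)$$
with respect to the uniform law on $\{-1,1\}^D\times\{-1,1\}$. Write $\mathbb E_0$ for expectation under the uniform law, and let $R_K(h)=\Pi_K[h(x)\ne y]$.

### E.1 A fixed classifier suits few sets

The next lemma is a pairwise-correlation bound in the style of Feldman et al. (2017).

**Lemma 3.** *Let $U\subseteq\{1,\dots,D\}$ have at least $k^2$ elements, and let $K$ be a uniform $k$-subset of $U$. For every fixed classifier $h$,*
$$\Pr_K[R_K(h)\le7/16]\le\exp\Big(1-\frac1{130\,b^2}\Big).$$

*Proof.* Let $\mathcal F$ be the family of sets $K$ with $R_K(h)\le7/16$, and suppose it has probability $p>0$. Let $\bar L$ be the average of $L_K$ over $\mathcal F$. Then $\mathbb E_0[\bar L\,yh(x)]\ge1/8$, while $\mathbb E_0[yh(x)]=0$. By Cauchy–Schwarz, $\mathbb E_0(\bar L-1)^2\ge1/64$.

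Draw $K_1,K_2$ independently and uniformly from $\mathcal F$, and put $I=|K_1\cap K_2|$. Using $1+b^2\le2^{2b^2}$ and then Jensen's inequality,
$$\frac{65}{64}\le\mathbb E_0\bar L^2=\mathbb E(1+b^2)^I\le\big(\mathbb E\,2^I\big)^{2b^2}.$$
For fixed $K_1$ and an unconditioned uniform $K$,
$$\mathbb E\,2^{|K_1\cap K|}=\sum_{A\subseteq K_1}\Pr[A\subseteq K]\le(1+k/|U|)^k\le e.$$
Conditioning on $K\in\mathcal F$ costs a factor of at most $1/p$, so $\mathbb E\,2^I\le e/p$. Take logarithms and use $\log(65/64)\ge1/65$. ∎

### E.2 The reduction

Suppose that a learner $\mathcal A$ contradicts the theorem. All asymptotics are for $\gamma\to0$. Choose $\zeta\in(0,1/20]$ with $c+a(1/2+\zeta)<4$, and set
$$n=\lceil100\gamma^{-a}\rceil,\quad q=\lceil n^{1/2-\zeta}\rceil,\quad k=\lceil4\gamma^{-2}\log n\rceil,\quad k'=k^2,\quad t=\Big(\frac{3\gamma n\log^2n}{q}\Big)^2.$$
The parameters $(n,D,q,k')$ are in the range of BPC, and $n\le m$. For small $\gamma$ we have $t\ge\log^2n$, and
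$$\frac{tq}n\le9\gamma^2n^{1/2+\zeta}\log^4n=o(\gamma^{c-2}).\tag{9}$$
In particular $t/n\to0$.

We are given an $n\times D$ sign matrix. Under $H_1$, let $Q_0$ and $K'$ be its planted rows and columns. Steps 1 and 2 below are simple versions of the Gaussianization of Ma and Wu (2015) and of the Bernoulli rotations of Brennan and Bresler (2020). Real computations use polynomially many bits, which changes the law of the final signs by $o(1)$ in total variation.

▷ **Step 1: pass to Gaussians.** Let $\nu=1/\log n$, and let $f_0$ and $f_\nu$ be the densities of $\mathcal N(0,1)$ and $\mathcal N(\nu,1)$. Replace each $+1$ by a draw from $f_\nu$. Replace each $-1$ by a draw from the density $\psi$ proportional to $(2f_0-f_\nu)_+$. Rejection sampling from $f_0$ produces $\psi$ with acceptance rate at least $1/2$.

Put
$$\omega=\int(f_\nu-2f_0)_+\le\Pr\Big[\mathcal N(0,1)>\frac{\log2}\nu-\frac\nu2\Big]=e^{-\Omega(\log^2n)}.$$
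Then $\|\psi-(2f_0-f_\nu)\|_1\le2\omega$, so a uniform sign is mapped to within $\omega$ of $f_0$. Up to total variation $nD\omega=o(1)$, the entries are now independent Gaussians of variance one, given the planted sets. Their mean is $\nu$ on $Q_0\times K'$ under $H_1$, and $0$ in all other cases. We work with this ideal law from now on.

▷ **Step 2: spread the clique.** Draw an $n\times n$ matrix $B$ with independent Bernoulli$(t/n)$ entries, and put
$$C=\frac{(t/n)\mathbf 1\mathbf 1^\top-B}{\sqrt t\,\log n}.$$
We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). It states that independent centered $n\times n$ matrices $Z_l$ of norm at most $1$, with $\|\sum\mathbb EZ_lZ_l^\top\|$ and $\|\sum\mathbb EZ_l^\top Z_l\|$ at most $\sigma^2$, satisfy
$$\Pr\Big[\Big\|\sum Z_l\Big\|\ge z\Big]\le2n\exp\Big(-\frac{z^2/2}{\sigma^2+z/3}\Big).$$
Apply it with one matrix per entry of $B$, with $\sigma^2=t$ and $z=\sqrt t\log n\le t$. This gives $\Pr[\|C\|>1]\le2n\exp(-\frac38\log^2n)=o(1)$. If $\|C\|>1$, the test answers arbitrarily.

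Otherwise, replace each column $u$ by the vector of signs of $Cu+(I-CC^\top)^{1/2}u'$, where $u'$ is a fresh standard Gaussian vector. Before signs are taken, the new column has identity covariance. So, given $B$ and the planted sets, all entries are independent. Entries outside the planted columns are uniform signs.

Under $H_1$, let $Q$ be the set of rows $i$ with $B_{il}=1$ for some $l\in Q_0$. Its size is at most a binomial variable of mean $tq\to\infty$, so $|Q|\le2tq$ with probability $1-o(1)$. In a column of $K'$ and a row outside $Q$, the Gaussian mean is exactly
$$\nu\cdot\frac{tq/n}{\sqrt t\,\log n}=3\gamma.$$
The corresponding sign has mean $b:=\Pr[|\mathcal N(0,1)|\le3\gamma]$. For small $\gamma$, we have $2\gamma\le b\le3\gamma$. We use this $b$ in $\Pi_K$.

▷ **Step 3: plant visible features.** Draw a uniform set $K$ of $k$ columns, and overwrite these columns with independent signs of mean $b$. Let $z_1,\dots,z_n$ be the resulting rows. Draw independent uniform labels $y_i$ and put $x_i=y_iz_i$.

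The sample $\mathcal S$ has $r_i$ copies of $(x_i,y_i)$. The numbers $r_i\in\{\lfloor m/n\rfloor,\lceil m/n\rceil\}$ are fixed in advance and sum to $m$. Note that $r_i\le2m/n$.

▷ **Step 4: test.** Run $\mathcal A$ on $\mathcal S$ independently $n$ times. The reduction knows $K$, so it can estimate $R_K$ for each output from $n$ fresh draws of $\Pi_K$. Answer $H_0$ if some estimate is at most $13/32$, and $H_1$ otherwise.

The test runs in polynomial time. By Hoeffding's inequality, all estimates are accurate to within $1/32$ with probability $1-o(1)$. It remains to prove that, with probability $1-o(1)$, some output has $R_K\le3/8$ under $H_0$, and all outputs have $R_K>7/16$ under $H_1$.

### E.3 Analysis

▷ **Under $H_0$.** Given $K$, the $n$ pairs $(x_i,y_i)$ are independent draws from $\Pi_K$. Since $b\ge2\gamma$, Hoeffding's inequality shows that, with probability at least $1-ne^{-k\gamma^2/2}\ge1-1/n$,
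$$\frac1k\sum_{j\in K}y_ix_{ij}\ge\gamma\quad\text{for every }i.$$
Averaging this inequality against any probability vector on the examples shows that the global $\gamma$-WLA holds. By property 1, with probability $1-o(1)$, some run has $\mathrm{err}(h)\le1/4$.

Next, there is a law $\pi$ on outputs, independent of the sample, such that
$$\Pr[\mathcal A(\mathcal S)=h]\le3e^{\gamma^{-a}}\pi(h)\quad\text{for all }\mathcal S\text{ and }h.\tag{10}$$
Under property 2, take $\pi$ uniform on the strings of at most $\gamma^{-a}$ bits. If $a=c$, take instead the output law of $\mathcal A$ on one fixed sample, and apply (1) with $r=m$. This is the only place where property 2 is used.

We have $\sum_ir_i^2\le2m^2/n$. So, for fixed $h$ and $K$, Hoeffding's inequality gives
$$\Pr[R_K(h)\ge\mathrm{err}(h)+1/8]\le e^{-n/64}.$$
Summing over $h$ with (10), the output of one run has such a gap with probability at most $3e^{n/100-n/64}$. By a union bound, with probability $1-o(1)$, no run has such a gap. Some output therefore has $R_K\le3/8$.

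▷ **Under $H_1$.** We use group privacy as in packing arguments (Hardt and Talwar, 2010). Condition on values of $B$ and $Q_0$ with $\|C\|\le1$ and $|Q|\le2tq$. Condition also on $K\cap K'=\emptyset$, which fails with probability at most $k^3/D=o(1)$. Put $U=K\cup K'$. Then $|U|\ge k^2$, and given $U$, the set $K$ is a uniform $k$-subset of $U$.

Form $\mathcal S^\circ$ from $\mathcal S$ by replacing every copy of an example indexed by $Q$ with one fixed example. In a row $z_i$ with $i\notin Q$, the entries are independent, with mean $b$ on $U$ and mean $0$ elsewhere. So the law of $\mathcal S^\circ$ given $(K,K')$ depends only on $U$. Hence $\mathcal A(\mathcal S^\circ)$ is independent of $K$ given $U$. Lemma 3 and $b\le3\gamma$ yield
$$\Pr[R_K(\mathcal A(\mathcal S^\circ))\le7/16]\le\exp\Big(1-\frac1{1170\,\gamma^2}\Big).$$

The samples $\mathcal S$ and $\mathcal S^\circ$ differ in at most $4mtq/n$ examples. By (9) and $\epsilon m\le2\gamma^{-c}$, we have $4\epsilon mtq/n=o(\gamma^{-2})$. Apply (1) with $\delta=0$ for each value of $(\mathcal S,K)$, and average:
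$$\Pr[R_K(\mathcal A(\mathcal S))\le7/16]\le\exp\Big(o(\gamma^{-2})-\frac1{1170\,\gamma^2}\Big)=o(1/n).$$
By a union bound, with probability $1-o(1)$, all $n$ outputs have $R_K>7/16$.

Both error probabilities of the test therefore tend to $0$, which contradicts BPC. ∎
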